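# Label complexity of semisupervised generation for overlapping bag-of-words topics

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unlabeled corpus reveals a mixture of topic-specific sentence distributions. When topics are many and sentences are short, this mixture does not identify its components. We determine how many labeled sentences are then needed to learn a generator for the topics. In our model there are $K$ topics and $V$ words, a sentence consists of $T\ge2$ words drawn independently given its topic, and each topic's word probabilities are at most a fixed multiple of a known reference distribution. No separation or rank condition is imposed. Given the unlabeled distribution, the minimax number of labeled sentences for a fixed small word-level Hellinger error is of order

$$K\min\{1+V/T,\;K^{1/(q-1)}\},\qquad q=2\lfloor T/2\rfloor,$$

uniformly in $K$, $T$ and $V$. The upper bound holds for every reference distribution, and the lower bound for the uniform one. For fixed $T$, about $K^2V$ unlabeled sentences suffice, up to a power of $\log\log K$, whereas a small multiple of $K^2V$ leaves the supervised order unchanged. The main tool is a dimension-free entropy bound for configurations in a Euclidean ball with prescribed moments.

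Keywords: Metric entropy, Minimax theory, Mixture models, Nonidentifiability, Semisupervised generation.

## 1 Introduction

Dai, Shen and Wong [4] study how to generate an instance $X$, such as a sentence, given an outcome $Y$, such as its topic. Their indirect generator combines a classifier with a marginal distribution fitted to unlabeled data. Their direct generator models $p_{X|Y}$ and uses labeled data only. They consider bringing unlabeled data into it through the mixture relation

$$p_X(x)=\sum_y p_Y(y)\,p_{X|Y}(x|y),\tag{1}$$

but raise two objections. The relation causes bias under misspecification, and even a correct relation may be of little use when $Y$ takes many values. They leave the value of unlabeled data as an open question. This article gives a quantitative answer to the second objection in the multinomial model of semisupervised text analysis [14].

If (1) identifies the components, labels are needed only to name them [3]. For $K$ arbitrary topics, however, identification requires sentences of $2K-1$ words [15, 18]. Shorter sentences suffice under linear independence conditions [17]. Without such conditions, the closest result we know is due to Diakonikolas and Kane [5]. They show that moments of a fixed even order $q$ confine each component to a set of metric entropy $O(K^{2/q}\log K)$. This gives entropy $O(K^{1+2/q}\log K)$ for all topics together. The exponent $2/q$ cannot be improved for a single topic; see Section 5.

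We show that the topics are jointly much less ambiguous. For bounded parameters and fixed accuracy, their joint entropy is $O(qK^{1+1/(q-1)})$, whatever the dimension and the moments. From this we obtain matching upper and lower bounds on the number of labels, for conditionally independent words whose probabilities are at most a fixed multiple of a reference distribution. With a large dictionary, the orders are as follows:

| Sentence length $T$ | 2, 3 | 4, 5 | 6, 7 | at least $2+\log K$ |
|---|---|---|---|---|
| Labeled sentences | $K^2$ | $K^{4/3}$ | $K^{6/5}$ | $K$ |

For fixed $T$, we also locate the unlabeled sample size at which this gain appears, up to a power of $\log\log K$.

A parameter count suggests the exponent. If each topic varies in $m$ directions, there are $Km$ unknowns and about $m^T$ equations, and these balance at $m=K^{1/(T-1)}$. A minimax bound must also cover configurations for which the equations are highly dependent, and there the count can fail. At $T=3$ it predicts $K^{3/2}$ labels, while the answer is $K^2$. We prove that for even $T$ the count gives the correct worst-case order.

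Section 2 defines the generator, and Section 3 bounds its error for general direct models. Section 4 gives the minimax results for sentences. Section 5 compares them with earlier bounds and lists their limitations. All proofs are in the Appendix.

## 2 Methods

Let $Y\in\{1,\dots,K\}$ have unknown probabilities $\pi_k$. Given $Y=k$, the instance $X$ has a distribution indexed by $\theta_k^0\in\Theta$. Here $\Theta$ is a subset of the unit ball $\mathbb B$ of a Euclidean space $\mathcal H$ of any finite dimension. We observe a labeled sample $(x^i,y^i)_{i=1}^n$ and an independent unlabeled sample of size $\tilde n$.

We assume that a statistic $\phi(X)\in\mathcal H$ satisfies

$$\mathbb E_\theta\exp\{a\langle\theta',\phi(X)-\theta\rangle\}\le \exp(a^2\sigma^2/2),\qquad \theta,\theta'\in\Theta,\ a\in\mathbb R.\tag{2}$$

For a configuration $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$ and a probability vector $w$, write $\|\boldsymbol\theta\|_w^2=\sum_kw_k\|\theta_k\|^2$. A set is $\epsilon$-separated if its pairwise distances are at least $\epsilon$.

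Unlabeled data carry information on the mixing measure $\rho^0$, which puts mass $\pi_k$ at $\theta_k^0$. For an even integer $q\ge2$, define

$$m_r(\rho,u)=\int\langle u,\xi\rangle^r\rho(d\xi),\qquad \Delta_q(\rho,\rho')=\max_{r=2,4,\dots,q}\ \sup_{\|u\|=1}|m_r(\rho,u)-m_r(\rho',u)|.$$

A set $\mathcal R$ of probability measures on $\Theta$ is *$\delta$-valid* if $\rho^0\in\mathcal R$ and $\Delta_q(\rho,\rho^0)\le\delta$ for all $\rho\in\mathcal R$.

**Moment generator.** Fix $\epsilon\in(0,1]$, put $\alpha=\epsilon^2/K$, and let $w_k$ be the frequency of topic $k$ in the labeled sample.

*Step 1 (Moments).* From the unlabeled data, form a set $\mathcal R$ of mixing measures that agree with the estimated moments. The Appendix gives the construction for each model in Section 4.

*Step 2 (Candidates).* Let $\mathcal C$ consist of all $\boldsymbol\theta$ for which a single $\rho\in\mathcal R$ satisfies $\rho(\{\theta_k\})\ge\alpha$ for every $k$. Take a maximal $\epsilon$-separated subset $\mathcal N$ of $\mathcal C$ under $\|\cdot\|_w$.

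*Step 3 (Labels).* Generate from the model at

$$\widehat{\boldsymbol\theta}=\operatorname*{argmin}_{\boldsymbol\theta\in\mathcal N}\Big\{\|\boldsymbol\theta\|_w^2-\frac2n\sum_{i=1}^n\langle\theta_{y^i},\phi(x^i)\rangle\Big\}.\tag{3}$$

If $\mathcal C$ is empty, any element of $\Theta^K$ is returned.

## 3 Theory

Below, $c_1,\dots,c_5$ are positive universal constants. For a probability measure $\rho^0$ on $\mathbb B$, let $\mathcal A(\rho^0,\alpha,\delta)$ be the set of $\boldsymbol\theta\in\mathbb B^K$ for which some probability measure $\rho$ on $\mathbb B$ satisfies

$$\Delta_q(\rho,\rho^0)\le\delta\quad\text{and}\quad\rho(\{\theta_k\})\ge\alpha\ \text{ for all }k.$$

**Theorem 1 (Entropy given moments).** *Let $q\ge2$ be even, $0<\epsilon\le1$, $0<\alpha\le1/K$, and*

$$0\le\delta\le\delta(\alpha,\epsilon):=\alpha\Big(\frac{c_1\epsilon^2}{\log\log(16/\alpha)}\Big)^q.\tag{4}$$

*For every $\mathcal H$, $\rho^0$ and probability vector $w$, any subset $\mathcal N$ of $\mathcal A(\rho^0,\alpha,\delta)$ that is $\epsilon$-separated under $\|\cdot\|_w$ satisfies*

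$$\log|\mathcal N|\le c_2\,q\,\epsilon^{-6}\alpha^{-q/(q-1)}.\tag{5}$$

With $\alpha=1/K$ and $\delta=0$, Theorem 1 bounds the number of essentially different $K$-point configurations that share their first $q$ moments. For fixed small $\epsilon$, the order $qK^{q/(q-1)}$ is attained when $K^{1/(q-1)}$ and the dimension are large enough, as the proof of Theorem 3 shows.

The proof draws a configuration at random from $\mathcal N$ and reveals noisy observations of it. If one atom remains uncertain in a direction $u$, that atom inflates the $q$th moment along $u$. Since the moment is prescribed, the rest of the measure must compensate. Even powers are nonnegative, so the compensation must be spread over much of the measure. This forces dependence between $u$ and a fresh draw from the measure, and revealing enough draws removes such dependence. The last step is the pinning argument of [13, 16], applied here at several noise levels at once. Gaussian observations are used to reduce correlations in [6, 7] and to bound packing numbers in [2].

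**Theorem 2 (Moment generator).** *Assume (2), and let $\delta=\delta(\epsilon^2/K,\epsilon)$. If*

$$n\ge\max\{q\sigma^2\epsilon^{-14}K^{q/(q-1)},\ K\epsilon^{-4}\},$$

*then*

$$\mathbb E\|\widehat{\boldsymbol\theta}-\boldsymbol\theta^0\|_\pi^2\le c_3\epsilon^2+4P(\mathcal R\text{ is not }\delta\text{-valid}).\tag{6}$$

Thus the dimension of the direct model matters only in Step 1, which uses no labels.

## 4 Sentence generation given a topic

Let $\nu$ be a known positive distribution on a dictionary of $V$ words. Given $Y=k$, the words of $X=(X_1,\dots,X_T)$ are independent with distribution $p_k$, where

$$p_k(x)\le B\nu(x)\quad\text{for every word }x.\tag{7}$$

The $p_k$ and $\pi$ are otherwise arbitrary. If $\nu$ is the word frequency in the corpus, (7) says that one word raises the probability of a topic by a factor of at most $B$.

The error of an estimator $\widehat p=(\widehat p_1,\dots,\widehat p_K)$ is

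$$d^2(\widehat p,p)=\sum_k\pi_kh^2(\widehat p_k,p_k),\qquad h^2(p,p')=\sum_x\big(\sqrt{p(x)}-\sqrt{p'(x)}\big)^2.$$

For a generator that draws words independently from $\widehat p_k$, this is the squared next-word distance (25) of [4].

Let $n^*(\tilde n)$ be the least $n$ for which some estimator, possibly randomized, has $\mathbb Ed^2\le\eta$ throughout the model. The value $\tilde n=\infty$ means that $p_X$ is given. Since unlabeled data can then be simulated, $n^*(\infty)\le n^*(\tilde n)\le n^*(0)$. Put

$$q=2\lfloor T/2\rfloor,\qquad M=K\min\{1+V/T,\ K^{1/(q-1)}\}.$$

### 4.1 Unlimited unlabeled data

**Theorem 3 (Label complexity).** *Let $K,T,V\ge2$, $B\ge3/2$ and $0<\eta\le10^{-6}$. For every $\nu$,*

$$n^*(0)\le 2K(1+V/T)/\eta,\qquad n^*(\infty)\le c_4(B/\eta)^{14}M.$$

*If $\nu$ is uniform, then $n^*(\infty)\ge c_5M$.*

Theorem 3 gives a precise form to the objection in [4]. At fixed accuracy, unlabeled data save more than a constant factor in labels exactly when $V/T$ is of larger order than $K^{1/(q-1)}$. In that regime the label complexity does not depend on the dictionary.

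**Remarks:** In the lower bound, $\nu$ is the true word frequency of the corpus. For fixed $T$, the order $M$ also holds for arbitrary generators under the Hellinger distance between whole sentences. Indeed, $h^2(p^{\otimes T},p'^{\otimes T})\le Th^2(p,p')$, and passing to the first word cannot increase the distance.

### 4.2 A finite unlabeled sample

**Theorem 4 (Unlabeled threshold).** *Assume the conditions of Theorem 3.*

*(a) There is $C=C(T,B,\eta)$ such that, for every $\nu$,*

$$\tilde n\ge CK^2V\{\log\log(16K)\}^{2q}\quad\text{implies}\quad n^*(\tilde n)\le c_4(B/\eta)^{14}M.$$

*(b) If $\nu$ is uniform, then*

$$\tilde n\le(2/3)^TK^2V/216\quad\text{implies}\quad n^*(\tilde n)\ge c_5K(1+V/T).$$

For example, fix $B$ and $\eta$, and take $T=4$, $V\ge K^{1/3}$ and uniform $\nu$. The label complexity is of order $KV$ while $\tilde n$ is below a small multiple of $K^2V$. It is of order $K^{4/3}$ once $\tilde n$ exceeds a large multiple of $K^2V\{\log\log(16K)\}^8$, and further unlabeled data do not change this order.

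### 4.3 Dependent words

Theorem 1 tolerates errors in the moments, so the upper bound extends to some models with dependent words.

**Corollary 1 (Markov topics).** *Let $K\ge2$, and fix an even $q\ge2$, $b>1$ and $\eta\in(0,1)$. Suppose that, given $Y=k$, the sentence is a stationary Markov chain with marginal $\mu_k$ and transition probabilities $\nu(x')/b\le Q_k(x,x')\le b\nu(x')$. Suppose also that $p_X$ is given. There is $C=C(q,b,\eta)$ such that, if $T\ge C\log K$ and $n\ge CK^{q/(q-1)}$, some estimator satisfies*

$$\mathbb E\sum_k\pi_k\sum_x\mu_k(x)\,h^2\big(\widehat Q_k(x,\cdot),Q_k(x,\cdot)\big)\le\eta.$$

We do not claim that Corollary 1 is sharp.

## 5 Comparison and limitations

For fixed even $q\ge4$, no bound that covers each topic separately can reach (5). There are $q$-wise independent multisets of $K=O(m^{q/2})$ points in $\{\pm m^{-1/2}\}^m$ [1]. Changing the signs of coordinates preserves their first $q$ moments and moves the first point to any vertex of the cube. One topic can therefore have entropy of order $K^{2/q}$, which matches the exponent in [5]. Theorem 1 shows that the joint entropy per topic is nevertheless $O(K^{1/(q-1)})$. At $q=4$, the total falls from $K^{3/2}$ to $K^{4/3}$.

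Our rates are sharp for fixed $B$ and $\eta$. The powers of $B$, $\eta$ and $\epsilon$ are not optimized, and the entropy bound of [5] has the better, logarithmic, dependence on accuracy. We do not know whether Theorem 3 holds without (7), or whether the factor $\log\log K$ in Theorem 4 is needed. The estimator (3) uses exhaustive search. Finally, the two samples come from the same population, so the misspecification question in [4] is not addressed.

## Appendix

The letters $C$ and $c$ denote positive universal constants unless stated otherwise, and $I$ denotes mutual information. Lemma 1, at the end, collects the information inequalities used.

**Proof of Theorem 1.** The set $\mathcal N$ is finite, and we may assume $|\mathcal N|\ge2$. Attach to each of its elements a measure $\rho$ as in the definition of $\mathcal A$, and draw $(\boldsymbol\theta,\rho)$ uniformly from these pairs. Any two attached measures are within $2\delta$ under $\Delta_q$.

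*Step 1: an auxiliary experiment.* Let $A=A_0\epsilon^{-6}$, where $A_0\ge1$ is a large universal constant. Define

$$s=qA\alpha^{-1/(q-1)},\qquad \Lambda_i=4^{2^i-1},\qquad \lambda_i=s\Lambda_i,\qquad a_i=\Big\lceil\frac1{\alpha2^i\Lambda_i}\Big\rceil.$$

Then $\Lambda_{i+1}=4\Lambda_i^2$, $\Lambda_i\ge4^i$ and $\lambda_i\ge q$. Let $J$ be the least $i\ge0$ with $\lambda_i\ge qA\alpha^{-2/q}$. We have $J+1\le C\log\log(16/\alpha)$, and $J=0$ if $q=2$.

A *probe at level $i$* is a vector $\xi+\lambda_i^{-1/2}g$, where $\xi$ is drawn from $\rho$ and $g$ is standard Gaussian in $\mathcal H$. For each $i<J$, draw $N_i$ uniformly from $\{0,\dots,a_i-1\}$ and take $N_i$ probes at level $i$. Let $F$ consist of these counts and probes. For each topic $k$ and $0\le i\le J$, also let

$$O_k^i=\theta_k+\lambda_i^{-1/2}g_k^i,$$

with $g_k^i$ standard Gaussian. All draws are independent given $(\boldsymbol\theta,\rho)$. By Lemma 1(a), $H=(F,O_1^0,\dots,O_K^0)$ satisfies

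$$I(\boldsymbol\theta;H)\le\frac12\Big(Ks+\sum_{i<J}(a_i-1)\lambda_i\Big)\le\frac{3s}{2\alpha}.\tag{8}$$

We will show that, for every $k$,

$$\mathbb E\big\|\theta_k-\mathbb E(\theta_k\mid F,O_k^0)\big\|^2\le\epsilon^2/8.\tag{9}$$

Fix $k$. Let $\mathcal G_i=\sigma(F,O_k^0,\dots,O_k^i)$ for $i\le J$, and let $\mathcal G_{J+1}=\sigma(\mathcal G_J,\theta_k)$. Put

$$u_i=\mathbb E(\theta_k\mid\mathcal G_{i+1})-\mathbb E(\theta_k\mid\mathcal G_i),\qquad e_i=\mathbb E\|u_i\|^2.$$

Then $\|u_i\|\le2$. By orthogonality of martingale increments, $\mathbb E\langle u_i,\theta_k\rangle=e_i$, and the left side of (9) equals $\sum_{i=0}^Je_i$.

*Step 2: three estimates at one level.* Fix $i\le J$ and write $u=u_i$, $\lambda=\lambda_i$. Let $S$ be a fresh probe at level $i$. Let $S'=\xi'+\lambda^{-1/2}g'$, where $g'$ is standard Gaussian and $\xi'$ is drawn from $\rho_F=\mathbb E(\rho\mid F)$, both with fresh randomness. Given $F$, the vector $S'$ has the same distribution as $S$ and is independent of all other variables. Define the nonnegative variables

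$$Z=\langle u,S\rangle^q,\qquad Z'=\langle u,S'\rangle^q.$$

Let $G$ be a standard normal variable, so that $\|G\|_{L^r}\le\sqrt r$ for $r\ge2$.

First,

$$\mathbb E(Z\mid u,\rho,F)=\sum_{r\text{ even}}\binom qr m_r(\rho,u)\,\|u\|^{q-r}\,\mathbb E(\lambda^{-1/2}G)^{q-r}.$$

The same formula holds for $Z'$ with $\rho_F$ in place of $\rho$. Since $\Delta_q(\rho,\rho_F)\le2\delta$ and $\lambda\ge q$,

$$\mathbb EZ-\mathbb EZ'\le2\delta\,2^q\,\mathbb E(1+\lambda^{-1/2}G)^q\le2\cdot4^q\delta.\tag{10}$$

Second, $O_k^i$ is $\mathcal G_i$-measurable, so

$$u=\lambda^{-1/2}\{\mathbb E(g_k^i\mid\mathcal G_i)-\mathbb E(g_k^i\mid\mathcal G_{i+1})\}.$$

Conditioning also on $\xi'$ changes neither expectation, and $g_k^i$ is independent of $\xi'\in\mathbb B$. Jensen's inequality gives $\|\langle u,\xi'\rangle\|_{L^{2q}}\le2\sqrt{2q/\lambda}$. The variable $\lambda^{-1/2}\langle u,g'\rangle$ obeys the same bound. Hence

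$$\mathbb EZ'^2\le v:=(32q/\lambda)^q.\tag{11}$$

Third, $\rho$ has mass at least $\alpha$ at $\theta_k$. For any $\tau\ge0$, Jensen's inequality gives

$$\mathbb E(Z-\tau)_+\ge\alpha\,\mathbb E\big(\langle u,\theta_k+\lambda^{-1/2}g\rangle^q-\tau\big)_+\ge\alpha(e_i^q-\tau).\tag{12}$$

*Step 3: the last level.* For $i=J$, take $\tau=0$. By (10)–(12), $\alpha e_J^q\le\sqrt v+2\cdot4^q\delta$. By the choice of $J$,

$$e_J\le(32/A)^{1/2}+6(\delta/\alpha)^{1/q}.\tag{13}$$

*Step 4: the other levels.* Let $i<J$, so that $q\ge4$. Put $U=(O_k^0,\dots,O_k^{i+1})$. Then $u$ is a function of $(F,U)$, and Lemma 1(a) gives $I(U;\theta_k)\le\frac12\sum_{j\le i+1}\lambda_j\le\lambda_{i+1}$.

Let $F_-$ be the part of $F$ at levels other than $i$, and let $S_1,\dots,S_{a_i}$ be probes at level $i$. The count $N_i$ is uniform, and $U$ is independent of all probes given $\theta_k$. The chain rule therefore yields

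$$I(u;S\mid F)\le\frac1{a_i}\sum_{j=0}^{a_i-1}I(U;S_{j+1}\mid F_-,S_1,\dots,S_j)\le\frac{I(U;\theta_k)}{a_i}\le\kappa:=4\alpha2^is\Lambda_i^3.$$

The left side is the Kullback–Leibler divergence of the law of $(F,u,S)$ from that of $(F,u,S')$. Let $\tau>0$. By Lemma 1(c), (11), and the inequality $(z-\tau)_+\le z^2/(4\tau)$,

$$\mathbb E\min(Z,\tau)\ge\mathbb E\min(Z',\tau)-\sqrt{2\kappa v}\ge\mathbb EZ'-\frac v{4\tau}-\sqrt{2\kappa v}.$$

Add (12), apply (10), and take $\tau=\sqrt{v/(4\alpha)}$. This gives

$$\alpha e_i^q\le\sqrt{\alpha v}+\sqrt{2\kappa v}+2\cdot4^q\delta\le4\sqrt{\alpha2^is\Lambda_i^3v}+2\cdot4^q\delta.$$

By the definition of $s$, we have $sv/\alpha=q\,32^qA^{-(q-1)}\Lambda_i^{-q}$. Divide by $\alpha$ and take $q$th roots. Since $q\ge4$ and $\Lambda_i\ge4^i$,

$$e_i\le10A^{-\frac{q-1}{2q}}\big(2^i\Lambda_i^{3-q}\big)^{\frac1{2q}}+6(\delta/\alpha)^{1/q}\le10A^{-3/8}2^{-i/8}+6(\delta/\alpha)^{1/q}.\tag{14}$$

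*Step 5: conclusion.* By (13) and (14),

$$\sum_{i=0}^Je_i\le CA^{-3/8}+6(J+1)(\delta/\alpha)^{1/q}.$$

This is at most $\epsilon^2/8$ if $A_0$ is large and $c_1\le1$ is small, which proves (9).

Average (9) with weights $w_k$ and apply Markov's inequality. Some function of $H$ lies at distance less than $\epsilon/2$ from $\boldsymbol\theta$ with probability at least $1/2$. On this event its nearest point in $\mathcal N$ is $\boldsymbol\theta$. Lemma 1(b) and (8) give

$$\log|\mathcal N|\le3s/\alpha+2\log2\le4qA\alpha^{-q/(q-1)}.$$

This proves (5). □

**Proof of Theorem 2.** The loss never exceeds 4. It thus suffices to condition on an unlabeled sample for which $\mathcal R$ is $\delta$-valid. Then $\mathcal C\subset\mathcal A(\rho^0,\alpha,\delta)$. Since $q/(q-1)\le2$, Theorem 1 gives

$$\log(2|\mathcal N|)\le Cq\epsilon^{-10}K^{q/(q-1)}.$$

Set $\theta_k^\dagger=\theta_k^0$ if $\pi_k\ge\alpha$. Otherwise let $\theta_k^\dagger$ be the parameter of a most probable topic. Then $\boldsymbol\theta^\dagger\in\mathcal C$ and $\mathbb E\|\boldsymbol\theta^\dagger-\boldsymbol\theta^0\|_w^2\le4K\alpha=4\epsilon^2$. By maximality of $\mathcal N$,

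$$\mathbb E\min_{\boldsymbol\theta\in\mathcal N}\|\boldsymbol\theta-\boldsymbol\theta^0\|_w^2\le10\epsilon^2.$$

The criterion in (3) equals $\|\boldsymbol\theta-\boldsymbol\theta^0\|_w^2-\|\boldsymbol\theta^0\|_w^2-2\zeta(\boldsymbol\theta)$, where

$$\zeta(\boldsymbol\theta)=n^{-1}\sum_i\langle\theta_{y^i},\phi(x^i)-\theta^0_{y^i}\rangle.$$

Given the labels, $\mathcal N$ is fixed, and by (2) each $\zeta(\boldsymbol\theta)$ is sub-Gaussian with variance proxy $\sigma^2/n$. Therefore

$$\mathbb E\|\widehat{\boldsymbol\theta}-\boldsymbol\theta^0\|_w^2\le10\epsilon^2+4\,\mathbb E\max_{\mathcal N}|\zeta|\le10\epsilon^2+4\,\mathbb E\sqrt{2\sigma^2\log(2|\mathcal N|)/n}\le C\epsilon^2.$$

Replacing $w$ by $\pi$ adds at most $4\,\mathbb E\sum_k|w_k-\pi_k|\le4\sqrt{K/n}\le4\epsilon^2$. □

**Proof of Theorem 3.**

*Upper bounds.* Let $n_k$ be the number of labeled sentences on topic $k$. If $n_k\ge1$, the empirical word frequencies have expected squared Hellinger error at most $V/(Tn_k)$, because $h^2\le\chi^2$. If $n_k=0$, any estimate has error at most 2. Both bounds are at most $2(1+V/T)/(n_k+1)$. Since $\pi_k\mathbb E(n_k+1)^{-1}\le(n+1)^{-1}$, the risk is at most $2K(1+V/T)/(n+1)$. This bounds $n^*(0)$.

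Next take $\mathcal H=L^2(\nu)$, and let $\Theta$ consist of the functions $p/(B\nu)$ with $p$ satisfying (7). They have values in $[0,1]$. Define $\phi$ by $\langle u,\phi(x)\rangle=(BT)^{-1}\sum_tu(x_t)$. Hoeffding's lemma gives (2) with $\sigma^2=1/T$. For $r\le T$,

$$m_r(\rho^0,u)=\mathbb E\Big\{B^{-r}\prod_{t=1}^ru(X_t)\Big\}.\tag{15}$$

Hence $p_X$ determines the $0$-valid set $\mathcal R=\{\rho:\Delta_q(\rho,\rho^0)=0\}$.

Put $\widehat p_k=B\nu\widehat\theta_k$. Then $h^2(\widehat p_k,p_k)\le\sum_x|\widehat p_k(x)-p_k(x)|\le B\|\widehat\theta_k-\theta_k^0\|$, so

$$\mathbb Ed^2\le B\big(\mathbb E\|\widehat{\boldsymbol\theta}-\boldsymbol\theta^0\|_\pi^2\big)^{1/2}.\tag{16}$$

Apply Theorem 2 with $\epsilon=\eta/(B\sqrt{c_3+4})$. As $q\sigma^2\le1$, any $n\ge\epsilon^{-14}K^{q/(q-1)}$ suffices. Together with the bound on $n^*(0)$, this proves the upper bound on $n^*(\infty)$.

*A family for the lower bounds.* Let $\nu$ be uniform, $K'=\lfloor K/2\rfloor\ge K/3$, $1\le m\le V/2$ and $D=K'm$. Choose disjoint sets $E_1,\dots,E_{2m}$ of $\lfloor V/(2m)\rfloor$ words each. The functions $f_j=1_{E_{2j-1}}-1_{E_{2j}}$ satisfy $\|f_j\|^2\ge1/(2m)$.

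For $z=(z_{kj})\in[-1,1]^D$ and $k\le K'$, give topics $2k-1$ and $2k$ probability $1/(2K')$ each, and word distributions

$$\nu\Big(1\pm\frac12\sum_{j=1}^mz_{kj}f_j\Big).$$

Call this model $p_z$. All ratios to $\nu$ lie in $[1/2,3/2]$, where $(\sqrt a-\sqrt b)^2\ge(a-b)^2/6$. Thus $d^2(p_z,p_{z'})\ge|z-z'|^2/(48D)$, with $|\cdot|$ the Euclidean norm. Given any estimator $\widehat p$, let $\widehat z$ minimize $d(\widehat p,p_{\widehat z})$ over the cube. By the triangle inequality,

$$d^2(\widehat p,p_z)\ge|\widehat z-z|^2/(192D).\tag{17}$$

Each word distribution has Kullback–Leibler divergence at most $1/4$ from $\nu$, and the labels are independent of $z$. Under any prior, therefore,

$$I(z;\text{labeled sample})\le nT/4.\tag{18}$$

We also use that a ball of radius $\sqrt D/10$ has probability at most $(\sqrt{2\pi e}/20)^D\le4^{-D}$ under the uniform distribution on the cube.

*First lower bound.* Take $m=1$ and $z$ uniform on $\{\pm1\}^{K'}$. Then $p_X$ does not depend on $z$. If $n\le K'/2$, at least half of the pairs are absent from the labeled sample, so $\mathbb E|\widehat z-z|^2\ge D/2$. By (17), the risk is at least $1/384$. Hence

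$$n^*(\infty)\ge K/6.\tag{19}$$

*Second lower bound.* Let $c_0=1/(4800e^2)$ and $m=\lfloor\min\{V/2,\ c_0qK^{1/(q-1)}\}\rfloor$. If $m<q$, then $M\le CK$ and (19) suffices. Assume $m\ge q$.

The contribution of the $k$th pair to $p_X$ is an even polynomial in $z_k=(z_{k1},\dots,z_{km})$, the same polynomial for every $k$. Its degree is at most $T$, and hence at most $q$. Thus $p_X$ depends on $z$ only through the power sums

$$\Psi(z)=\Big(\sum_kz_k^\beta\Big)_{|\beta|\le q}\in\mathbb R^N,$$

where $\beta$ ranges over multi-indices and

$$N=\binom{m+q}q\le(2em/q)^q\le em(2ec_0)^{q-1}K\le6e^2c_0D=D/800.$$

We use Gromov's Gaussian waist theorem [8]; see [10, Theorem 1.1]. Let $\gamma_D$ be the standard Gaussian measure on $\mathbb R^D$, and let $1\le N\le D$. The theorem states that every continuous map $\mathbb R^D\to\mathbb R^N$ has a fiber whose $r$-neighborhood has $\gamma_D$-measure at least $\gamma_N\{|x|\le r\}$, for every $r>0$.

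Let $\Gamma$ apply $2\Phi-1$ to each coordinate, with $\Phi$ the normal distribution function. This map is 1-Lipschitz and sends $\gamma_D$ to the uniform distribution on the cube. Apply the theorem to $\Psi\circ\Gamma$ with $r=\sqrt{2N}\le\sqrt D/20$. By Markov's inequality, $\gamma_N\{|x|\le r\}\ge1/2$. So $\Psi$ has a fiber in the cube whose $\sqrt D/20$-neighborhood has uniform probability at least $1/2$.

Take a maximal $\sqrt D/20$-separated subset of this fiber. Balls of radius $\sqrt D/10$ around its points cover the neighborhood, so it has at least $4^D/2\ge2^D$ points. All of them give the same $p_X$.

Let $z$ be uniform on this subset, and suppose $nT\le D$. Since $D\ge800$, Lemma 1(b) and (18) give $P(|\widehat z-z|\ge\sqrt D/40)\ge1/2$. By (17), the risk is at least $1/614400>\eta$. As $q\ge2T/3$,

$$n^*(\infty)\ge D/T\ge cK\min\{V/T,\ K^{1/(q-1)}\}.$$

Combining this with (19) gives the lower bound. □

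**Proof of Theorem 4.** (a) Keep $\mathcal H$, $\Theta$, $\phi$ and $\epsilon$ from the preceding proof, and let $\delta=\delta(\epsilon^2/K,\epsilon)$. Take a $1/(2q)$-net $\mathcal U$ of the unit sphere with $|\mathcal U|\le(1+4q)^V$. By (7), the variable in braces in (15) has second moment at most $B^{-r}\le1$ when $\|u\|=1$.

For a variable with variance at most 1, a median-of-means estimator has error at most $C\sqrt{\log(e/\beta)/\tilde n}$ with probability at least $1-\beta$, provided $\tilde n\ge C\log(e/\beta)$ [12]. Suppose that

$$\tilde n\ge C\delta^{-2}V\log(5q/\epsilon).\tag{20}$$

A union bound gives estimates $\widehat m_r(u)$ that, with probability at least $1-\epsilon^2$, are within $\delta/4$ of $m_r(\rho^0,u)$ for all $u\in\mathcal U$ and even $r\le q$. Let $\mathcal R$ consist of the measures on $\Theta$ whose moments are within $\delta/4$ of all these estimates.

On this event $\rho^0\in\mathcal R$. For $\rho\in\mathcal R$, the form $f(u)=m_r(\rho,u)-m_r(\rho^0,u)$ satisfies $|f|\le\delta/2$ on $\mathcal U$. Kellogg's inequality [9] states that a real form of degree $r$ has gradient norm at most $r\max_{\mathbb B}|f|$ on $\mathbb B$. Hence $\max_{\mathbb B}|f|\le\delta/2+\max_{\mathbb B}|f|/2$, and $\mathcal R$ is $\delta$-valid.

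Now (6) and (16) give $\mathbb Ed^2\le\eta$ for $n\ge\epsilon^{-14}K^{q/(q-1)}$. By (4), the assumed bound on $\tilde n$ implies (20) for a suitable $C(T,B,\eta)$. The bound on $n^*(0)$ supplies the other term of $M$.

(b) Use the family $p_z$ with $m=\lfloor V/2\rfloor\ge V/3$ and $z$ uniform on the cube. The density $g_z$ of $p_X$ relative to $\nu^{\otimes T}$ is an average of $K'$ independent and identically distributed random functions with values in $(0,(3/2)^T]$. Bounding Kullback–Leibler divergence by $\chi^2$, one unlabeled sentence satisfies

$$I(z;X)\le\int\frac{\operatorname{Var}g_z(x)}{\mathbb Eg_z(x)}\,\nu^{\otimes T}(dx)\le\frac{(3/2)^T}{K'}.$$

Since $K'D\ge K^2V/27$, Lemma 1(a) bounds the information in the unlabeled sample by $D/8$. If $nT\le D/2$, then by (18) the two samples together carry at most $D/4$. Lemma 1(b) gives

$$P(|\widehat z-z|\le\sqrt D/10)\le\frac{D/4+\log2}{D\log4}<0.7.$$

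By (17), the risk exceeds $0.3/19200>\eta$. Thus $n^*(\tilde n)\ge D/(2T)\ge KV/(18T)$, and (19) finishes the proof. □

The scale $K^2$ times the dimension also appears in [11], as a sufficient number of small tasks for estimating a shared subspace in mixed linear regression.

**Proof of Corollary 1.** Stationarity gives $\nu/b\le\mu_k\le b\nu$. Treat two consecutive words as one symbol, with distribution $p_k(x,x')=\mu_k(x)Q_k(x,x')$. It satisfies (7) with reference $\nu\otimes\nu$ and $B=b^2$. Define $\Theta$ as before, and define $\phi$ from the first symbol of a sentence. Then (2) holds with $\sigma^2=1$. Take $\epsilon=\eta/(4B\sqrt{c_3+4})$ and $\delta=\delta(\epsilon^2/K,\epsilon)$.

Since $Q_k(x,\cdot)\ge\nu/b$, the total variation distance between $Q_k^{L-1}(x,\cdot)$ and $\mu_k$ is at most $(1-1/b)^{L-1}$. One more step gives

$$|Q_k^L(x,x')/\mu_k(x')-1|\le\omega:=b^2(1-1/b)^{L-1}.$$

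Choose $L\le C(q,b,\eta)\log K$ with $2q\omega\le\delta/2$. If $T\ge q(L+1)$, a sentence contains $q$ symbols $W_1,\dots,W_q$, each starting $L$ steps after the previous one ends. Given the topic, the joint distribution of $W_1,\dots,W_r$ has ratio within $1\pm2q\omega$ to $p_k^{\otimes r}$. For unit $u$ and $r\le q$, it follows that

$$\Big|\mathbb E\Big\{B^{-r}\prod_{j\le r}u(W_j)\Big\}-m_r(\rho^0,u)\Big|\le2q\omega\sum_k\pi_k\langle|u|,\theta_k^0\rangle^r\le\delta/2.$$

The measures on $\Theta$ whose even moments are all within $\delta/2$ of these known expectations form a $\delta$-valid set. Theorem 2 and (16) give $\mathbb E\sum_k\pi_kh^2(\widehat p_k,p_k)\le\eta/4$.

Factor $\widehat p_k=\widehat\mu_k\widehat Q_k$. As in the proof of Theorem 1 of [4],

$$h(\mu_k\widehat Q_k,\mu_kQ_k)\le h(\mu_k,\widehat\mu_k)+h(\widehat p_k,p_k)\le2h(\widehat p_k,p_k).$$

Squaring and averaging over $k$ proves the claim. □

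**Lemma 1.** *(a) If $S_1,\dots,S_m$ are independent given $\vartheta$, then $I(\vartheta;S_1,\dots,S_m)\le\sum_jI(\vartheta;S_j)$. If $\|\xi\|\le1$ and $g$ is standard Gaussian and independent of $(\vartheta,\xi)$, then $I(\vartheta;\xi+\lambda^{-1/2}g)\le\lambda/2$.*

*(b) If a set $E(S)$ has prior probability at most $\beta<1$ for every value of $S$, then $P(\vartheta\in E(S))\le\{I(\vartheta;S)+\log2\}/\log(1/\beta)$.*

*(c) For probability measures $P,Q$ and bounded $f\ge0$, we have $\mathbb E_Qf-\mathbb E_Pf\le\{2\,\mathrm{KL}(P\|Q)\,\mathbb E_Qf^2\}^{1/2}$.*

**Proof of Lemma 1.** These facts are standard. For (a), use $I(\vartheta;S)\le\mathbb E\,\mathrm{KL}(P_{S|\vartheta}\|Q)$. Take $Q$ to be the product of the marginals for the first claim. For the second, take $Q$ to be the law of $\lambda^{-1/2}g$ and use convexity.

Part (b) is Fano's inequality. It follows by applying data processing to the event $\{\vartheta\in E(S)\}$ under the joint law and the product of the marginals.

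For (c), let $a>0$. The variational inequality for $\mathrm{KL}$ and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give

$$-a\,\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^{-af}\le\mathrm{KL}(P\|Q)-a\,\mathbb E_Qf+a^2\mathbb E_Qf^2/2.$$

Divide by $a$ and optimize. □
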